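\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Group-Structured Kantorovich Duality by Greedy Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport costs are a common way to measure the effort of an adversary who perturbs a dataset. To model perturbations shared among samples, Farnia, Aghazadeh, Zou and Tse introduced transport costs for groups of samples and gave a Kantorovich duality theorem for them. Their derivation takes strong duality of an infinite-dimensional linear program for granted, and the usual ways to supply that step need functional analysis or several rounds of approximation. We give a complete proof in under a page. It picks points greedily, expands one square, and takes one weak limit of empirical distributions. It uses no separation, minimax or measurable selection theorem, and it applies directly to lower semi-continuous costs with infinite values on any Polish space. For groups of size one, it proves the classical Kantorovich theorem.
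\end{abstract}

\section{Introduction}
Distributionally robust learning protects a model against an adversary who pays a transportation cost to alter the data \citep{sinha}. An ordinary cost charges for each sample separately. It therefore cannot express that several samples must move together, as they do under a universal perturbation \citep{moosavi}.

\citet{farnia} address this by charging for a group of $m$ samples at once. The source samples are independent with law $P$. The target samples each have law $Q$ and may depend on one another. Their main theoretical result, Theorem~1 of that paper, states that for a permutation-invariant cost the optimal value has a dual formula involving a single function of a single sample.

One inequality in this formula follows by integration. The other requires a coupling whose cost does not exceed the dual value. Already for $m=1$ this is the hard half of Kantorovich duality, so an appeal to strong duality only moves the difficulty elsewhere. Can the coupling be built directly from the definition of the dual value? We show that it can, one point at a time.

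\section{Contributions}
Our proof rests on one observation. However we price the errors in the marginals, some single source--target pair has cost plus price at most the dual value, up to an arbitrarily small slack. We repeatedly pick such a pair, with the errors accumulated so far as the prices. A telescoping sum then bounds the average cost and the marginal errors together. This gives the following results.
\begin{itemize}
\item {\bf Duality:} We prove Theorem~1 of \citet{farnia} for every non-negative, lower semi-continuous, permutation-invariant cost, with no compactness, finiteness or moment assumption. The only inputs are three textbook facts about weak convergence.
\item {\bf Attainment:} The original statement writes its suprema as maxima. A known example shows that at this generality they must be read as suprema. Separately from the main proof, we give conditions under which they are maxima.
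\item {\bf Robust learning:} The same construction gives the worst-case risk formula, Theorem~2 of that paper, for upper semi-continuous losses in the compact setting used in its proof.
\end{itemize}
The convergence analysis of their GDADMM algorithm is independent of the duality theorem, and we do not revisit it.

\section{Related work}
The argument of \citet{farnia} is a short chain of equalities. Its step (c) invokes strong duality over measures without proof. It then symmetrizes a dual optimizer whose existence is assumed, and its step (g) uses compact support and a measurable choice of minimizers. One can instead quote the multi-marginal duality theorem of \citet{kellerer} and average the $m$ target potentials, but that theorem contains the whole difficulty.

The proofs to compare with are therefore the complete proofs of Kantorovich duality. \citet{villani} applies Fenchel--Rockafellar duality on compact spaces, and then removes compactness and continuity by two approximations. Among the short proofs, \citet{mikami} works in Euclidean space and relies on a selection lemma. \citet{edwards} treats bounded continuous costs with the Hahn--Banach theorem and Radon measures, and reaches semi-continuous costs through an approximating net. \citet{savare} identify the transport functional as a convex lower semi-continuous relaxation and apply the Fenchel--Moreau theorem. The last two proofs cover completely regular spaces, which ours does not. On Polish spaces, we replace the separation theorem by the expansion of $\|V+v\|^2$ in $\mathbb{R}^k$. We never need to represent a functional by a measure, identify a relaxation, or approximate the cost.

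The ingredients of our proof have earlier sources. The closest in idea is \citet{korman}, who prove duality for finite linear programs and for capacity-constrained transport by penalizing the constraints quadratically and studying the minimizer of the penalized problem. We need no such minimizer. Our greedy rule and its telescoping estimate are the drift-plus-penalty method \citep{neely}, a relative of approachability \citep{blackwell} and herding \citep{welling}. Neely's analysis assumes feasibility and compares each step with a primal optimum. We compare each step with the dual value, which turns the estimate into an existence proof. In a similar spirit, \citet{freund} derive the finite minimax theorem from a learning algorithm. Relaxing marginal constraints to finitely many moments and passing to the limit is studied by \citet{alfonsi}.

\section{Preliminaries}
\subsection{Notation}
The sample space $\cX$ is Polish, for example $\mathbb{R}^d$ or its product with a finite label set. All distributions are Borel, and $C_b$ denotes the bounded continuous functions. We write $\bx=(x_1,\dots,x_m)$ for a source group, $\bx'$ for a target group, and $\bz=(\bx,\bx')$ for the pair. A permutation $\pi$ of $\{1,\dots,m\}$ reorders coordinates, and $\pi\bz:=(\pi\bx,\pi\bx')$. For a group cost $c_m:\cX^m\times\cX^m\to[0,\infty]$ and a function $D$ on $\cX$, we put
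\[
c:=\frac{c_m}{m},\qquad \overline{D}(\bx'):=\frac1m\sum_{i=1}^m D(x_i').
\]
The source is always the first argument of the cost.

\subsection{Group Transport Costs \& Potentials}
Let $\Pi_m(P,Q)$ be the set of laws of $(\bX,\bX')$ under which $\bX\sim P^m$ and every $X_i'\sim Q$. The group transport cost, the $c_m$-transform and the dual objective are
\begin{align*}
W_{c_m}(P,Q)&:=\inf_{M\in\Pi_m(P,Q)}\E_M[c],\\
D^{c_m}(\bx)&:=\sup_{\bx'}\bigl\{\overline{D}(\bx')-c(\bx,\bx')\bigr\},\\
J(D)&:=\E_Q[D]-\E_{P^m}[D^{c_m}].
\end{align*}
As usual, the last expectation refers to the completion of $P^m$. For Borel $D$ and $c$, the sets $\{D^{c_m}>s\}$ are projections of Borel sets and so are measurable for the completion \citep[Theorem~21.10]{kechris}. This fact serves only to give $J$ a meaning.

A \emph{potential} is a $Q$-integrable Borel function $D:\cX\to[-\infty,\infty)$ for which $\E_{P^m}[D^{c_m}]$ exists in $[-\infty,\infty]$. Every $D\in C_b(\cX)$ is a potential, because its transform is bounded above.

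\subsection{Weak Convergence}
We use three standard facts about distributions on Polish spaces. They come from the portmanteau and Prokhorov theorems \citep[Sections~2 and~5]{billingsley}.
\begin{itemize}
\item[(F1)] Each Polish space has a sequence of continuous \emph{test functions} $\phi_j$ with values in $[0,1]$ such that, if $\E_{\mu_k}[\phi_j]\to\E_\mu[\phi_j]$ for every $j$, then $\mu_k\to\mu$ weakly.
\item[(F2)] If all marginals of a sequence of distributions on a finite product converge weakly, then a subsequence converges weakly to a distribution with the limiting marginals.
\item[(F3)] If $\mu_k\to\mu$ weakly and $g$ is lower semi-continuous with values in $[0,\infty]$, then $\E_\mu[g]\le\liminf_k\E_{\mu_k}[g]$.
\end{itemize}
For (F1), take the functions $\min\{1,n\operatorname{dist}(\cdot,U^{\mathsf c})\}$, where $n\in\mathbb{N}$ and $U$ is a finite union of sets from a countable base. Facts (F2) and (F3) are those already used to show that an optimal coupling exists.

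\section{Kantorovich Duality in Group-structured Settings}
\begin{thm}[\citealp{farnia}, Theorem 1]\label{thm:main}
Let $c_m:\cX^m\times\cX^m\to[0,\infty]$ be lower semi-continuous, with $c_m(\pi\bz)=c_m(\bz)$ for all $\pi$ and $\bz$. Then for all distributions $P,Q$ on $\cX$,
\begin{equation}\label{eq:dual}
W_{c_m}(P,Q)=\sup_{D}\ \bigl\{\E_Q[D]-\E_{P^m}[D^{c_m}]\bigr\}.
\end{equation}
The supremum may be taken over $C_b(\cX)$ or over all potentials, and the common value may be infinite. The infimum defining $W_{c_m}(P,Q)$ is attained.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The theorem covers the indicator, group-norm and nuclear-norm costs of \citet{farnia}, including the infinite values of the first. Whether a best potential exists is a separate question, on which Theorem~\ref{thm:main} does not depend.

\begin{prop}\label{prop:max}
In the setting of Theorem~\ref{thm:main}, the following hold.
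\begin{enumerate}
\item[(i)] For every $m$, there is an example with $\cX=[0,1]$ and $W_{c_m}(P,Q)=1$ in which no potential attains the supremum in \eqref{eq:dual}.
\item[(ii)] Suppose $c(\bx,\bx')\le a(\bx)+\overline{b}(\bx')$ for finite non-negative Borel functions $a\in L^1(P^m)$ and $b\in L^1(Q)$. Then some potential attains the supremum.
\item[(iii)] Suppose $\cX$ is compact and $c_m$ is finite and continuous. Then a continuous $D$ attains the supremum, and the supremum defining $D^{c_m}$ is also attained.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:max}.
\end{proof}

Part (i) is an example of \citet[Section~4]{beiglbock}, summed over the group. Parts (ii) and (iii) are group versions of classical attainment results; see \citet{kellerer} and \citet{villani}. Part (ii) applies to every bounded cost. It also applies to the group-norm and nuclear-norm costs on $\mathbb{R}^d$ when $P$ and $Q$ have finite second moments, since those costs grow at most quadratically.

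\section{Group-structured Distributionally Robust Learning}
In adversarial training, the adversary is free to choose $Q$. If we drop the target test functions from our construction, it produces a worst-case $Q$. Below, $L$ is the loss of a fixed predictor, viewed as a function of the labeled sample.

\begin{thm}[cf.\ \citealp{farnia}, Theorem 2]\label{thm:dro}
Let $c_m$ be as in Theorem~\ref{thm:main}, let $\cX$ be compact, let $L:\cX\to\mathbb{R}$ be upper semi-continuous, and let $\lambda>0$. Then
\[
\max_Q\ \bigl\{\E_Q[L]-\lambda W_{c_m}(P,Q)\bigr\}=\E_{P^m}\bigl[L^{\lambda c_m}\bigr].
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:dro}.
\end{proof}

For $m=1$, \citet{zhang} obtain this identity, with a supremum over $Q$, in much greater generality from a principle for interchanging suprema and expectations.

\section{Conclusion}
We derived group-structured Kantorovich duality from a greedy choice of points and a single weak limit. Each hypothesis on the cost has one role in the construction. Non-negativity turns the telescoping estimate into a bound on the marginal errors. Permutation invariance lets us equalize the target marginals at no charge. Lower semi-continuity carries the cost bound to the limit.

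\appendix
\section{Proofs}
\subsection{Proof of Theorem 1}\label{app:main}
Integrating $\overline{D}(\bx')-c(\bx,\bx')\le D^{c_m}(\bx)$ against any $M\in\Pi_m(P,Q)$ of finite cost gives $J(D)\le\E_M[c]$. Hence $J(D)\le W_{c_m}(P,Q)$ for every potential $D$. Put
\[
S:=\sup_{D\in C_b(\cX)}J(D)\ \ge\ J(0)\ \ge\ 0.
\]
All the claims follow once we find $M\in\Pi_m(P,Q)$ with $\E_M[c]\le S$. If $S=\infty$, the product $P^m\times Q^m$ will do, so assume $S<\infty$.

\paragraph{Step 1: one good point.}
Let $\cH$ be the vector space of functions
\[
h(\bx,\bx')=\bigl(u(\bx)-\E_{P^m}[u]\bigr)-\bigl(\overline{D}(\bx')-\E_Q[D]\bigr),\qquad u\in C_b(\cX^m),\ D\in C_b(\cX).
\]
If $c+h\ge s$ everywhere for a real number $s$, then $D^{c_m}\le u-\E_{P^m}[u]+\E_Q[D]-s$. Integrating against $P^m$ gives $s\le J(D)\le S$. Therefore
\begin{equation}\label{eq:point}
\inf_{\bz}\ \{c(\bz)+h(\bz)\}\le S\qquad\text{for every }h\in\cH.
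\end{equation}

\paragraph{Step 2: greedy sampling.}
Take test functions $\phi_j$ on $\cX^m$ and $\psi_j$ on $\cX$ from (F1). List the functions
\begin{equation}\label{eq:tests}
\phi_j(\pi\bx)-\E_{P^m}[\phi_j]\qquad\text{and}\qquad \overline{\psi_j}(\bx')-\E_Q[\psi_j],
\end{equation}
over all $j$ and $\pi$, as $h_1,h_2,\dots$. They take values in $[-1,1]$, and they lie in $\cH$ because $P^m$ is permutation invariant.

Fix $k\ge1$ and let $v:=\frac1k(h_1,\dots,h_k)$, so that $\|v\|^2\le 1/k$ in the Euclidean norm. Start from $V_0=0\in\mathbb{R}^k$. Given $V_{t-1}$, the function $2\langle V_{t-1},v(\cdot)\rangle$ lies in $\cH$. By \eqref{eq:point} we can choose $\bz_t$ with
\[
c(\bz_t)+2\langle V_{t-1},v(\bz_t)\rangle\le S+\frac1k .
\]
Set $V_t:=V_{t-1}+v(\bz_t)$. Expanding the square gives
\[
c(\bz_t)+\|V_t\|^2-\|V_{t-1}\|^2\le S+\frac2k .
\]
Average this over $t=1,\dots,k^3$, and let $N_k$ be the empirical distribution of $\bz_1,\dots,\bz_{k^3}$. Since $V_{k^3}=k^3\,\E_{N_k}[v]$, we obtain
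\begin{equation}\label{eq:key}
\E_{N_k}[c]+k\sum_{j=1}^k\bigl(\E_{N_k}[h_j]\bigr)^2\le S+\frac2k .
\end{equation}
As $c\ge0$, it follows that $\E_{N_k}[h_j]\to0$ for every $j$ when $k\to\infty$.

\paragraph{Step 3: shuffling and the limit.}
Let $M_k$ be the law of $\pi\mathbf{Z}$, where $\mathbf{Z}\sim N_k$ and $\pi$ is an independent uniform permutation. For all $i$ and $j$, Step~2 gives
\begin{align*}
\E_{M_k}[\phi_j(\bX)]&=\frac1{m!}\sum_\pi\E_{N_k}[\phi_j(\pi\bX)]\ \longrightarrow\ \E_{P^m}[\phi_j],\\
\E_{M_k}[\psi_j(X_i')]&=\E_{N_k}\bigl[\overline{\psi_j}(\bX')\bigr]\ \longrightarrow\ \E_Q[\psi_j].
\end{align*}
By (F1) and (F2), a subsequence of $(M_k)$ converges weakly to some $M\in\Pi_m(P,Q)$. Along this subsequence,
\[
\E_M[c]\stackrel{(a)}{\le}\liminf_k\E_{M_k}[c]\stackrel{(b)}{=}\liminf_k\E_{N_k}[c]\stackrel{(c)}{\le}S,
\]
where (a) is (F3), (b) is the permutation invariance of the cost, and (c) is \eqref{eq:key}. \qed

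\subsection{Proof of Proposition 1}\label{app:max}
Write $W:=W_{c_m}(P,Q)$.

\paragraph{Part (i).}
Let $P=Q$ be uniform on $[0,1]$, and let $c_m(\bx,\bx')=\sum_i c_1(x_i,x_i')$, where
\[
c_1(x,y)=\begin{cases}1-\sqrt{x-y}&\text{if }y\le x,\\ \infty&\text{otherwise.}\end{cases}
\]
This cost satisfies the hypotheses of Theorem~\ref{thm:main}. Under a coupling of finite cost, $X_i'\le X_i$ and the two have equal means, so $X_i'=X_i$ almost surely. Thus $W=1$.

For any potential, $D^{c_m}(\bx)=\frac1m\sum_iD^{c_1}(x_i)$ and $D^{c_1}\ge D-1$. So $J(D)=1$ would force $D^{c_1}=D-1>-\infty$ on a set $A$ of full measure. By the definition of $D^{c_1}$,
\[
D(x)-D(y)\ge\sqrt{x-y}\qquad\text{for all }y\le x\text{ in }A.
\]
Fix $x,y\in A$ with $x-y>1/2$. Since $A$ has full measure, for every $n$ it contains $n+1$ points between $y$ and $x$ with consecutive gaps $1/(2n)$. Summing the inequality along these points gives $D(x)-D(y)\ge\sqrt{n/2}$ for every $n$, which is impossible.

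\paragraph{Part (ii).}
We use the theorem of \citet{komlos}: every bounded sequence in $L^1(Q)$ has a subsequence whose Ces\`aro means converge almost everywhere. \citet{beiglbock} also use it to construct dual optimizers.

The bound on $c$ makes $W$ finite. Choose $D_n\in C_b(\cX)$ with $J(D_n)\to W$. Adding a constant to $D_n$ does not change $J(D_n)$, so we may assume $\sup(D_n-b)=0$. Then $b-D_n\ge0$, and $D_n^{c_m}+a\ge0$ by the bound on $c$. Moreover,
\begin{equation}\label{eq:fatou}
\E_Q[b-D_n]+\E_{P^m}[D_n^{c_m}+a]\ \longrightarrow\ \E_Q[b]+\E_{P^m}[a]-W .
\end{equation}
In particular $(D_n)$ is bounded in $L^1(Q)$. Pass to a subsequence whose Ces\`aro means converge $Q$-almost everywhere, and define at every point
\[
D:=\liminf_n\frac1n\sum_{l\le n}D_l\ \le\ b,\qquad U:=\liminf_n\frac1n\sum_{l\le n}D_l^{c_m}\ \ge\ -a .
\]
Average the inequalities $\overline{D_l}(\bx')-c(\bx,\bx')\le D_l^{c_m}(\bx)$ over $l\le n$. Since $\liminf$ is superadditive, we get $D^{c_m}\le U$. Fatou's lemma and \eqref{eq:fatou} give
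\[
\E_Q[b-D]+\E_{P^m}[U+a]\le\E_Q[b]+\E_{P^m}[a]-W.
\]
Hence $D$ and $U$ are integrable, $D$ is a potential, and $J(D)\ge\E_Q[D]-\E_{P^m}[U]\ge W$.

\paragraph{Part (iii).}
Part (ii), with $a=\max c$ and $b=0$, gives an optimal potential $D\le0$. Let $r(y,y')$ be the largest absolute change in $c_m$ when the first target coordinate changes from $y$ to $y'$, over all values of the other coordinates. By uniform continuity, $r$ is a continuous pseudometric on $\cX$. The function
\[
G(y):=\sup_{y'}\{D(y')-r(y,y')\}
\]
is finite and $1$-Lipschitz for $r$, hence continuous, and $G\ge D$. By permutation invariance, $r$ bounds the effect of changing any one target coordinate. Changing them in turn gives
\[
\sum_{i=1}^m\bigl[D(y_i')-r(y_i,y_i')\bigr]-c_m(\bx,\by)\ \le\ \sum_{i=1}^mD(y_i')-c_m(\bx,\by').
\]
Taking suprema over $\by'$ and $\by$ yields $G^{c_m}\le D^{c_m}$, so $G$ is optimal too. The supremum defining $G^{c_m}$ is that of a continuous function on a compact set, so it is attained. \qed

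\subsection{Proof of Theorem 2}\label{app:dro}
Integrating $\overline{L}(\bx')-\lambda c(\bx,\bx')\le L^{\lambda c_m}(\bx)$ against couplings shows that no $Q$ gives a value above $\E_{P^m}[L^{\lambda c_m}]$. It remains to find a $Q$ that reaches this bound, which we may assume is not $-\infty$. Put
\[
\tilde c(\bx,\bx'):=\lambda c(\bx,\bx')+\max L-\overline{L}(\bx'),\qquad
S:=\E_{P^m}\Bigl[\inf_{\bx'}\tilde c(\bX,\bx')\Bigr]=\max L-\E_{P^m}\bigl[L^{\lambda c_m}\bigr]<\infty .
\]
The cost $\tilde c$ is non-negative, lower semi-continuous and permutation invariant. If $\tilde c(\bx,\bx')+u(\bx)-\E_{P^m}[u]\ge s$ everywhere, then taking the infimum over $\bx'$ and integrating gives $S\ge s$. So \eqref{eq:point} holds for $\tilde c$ and all $h$ of the form $u-\E_{P^m}[u]$ with $u\in C_b(\cX^m)$.

Now run Steps 2 and 3 of Appendix~\ref{app:main} for $\tilde c$, listing only the first family in \eqref{eq:tests}. Since $\cX$ is compact, Prokhorov's theorem gives a weakly convergent subsequence of $(M_k)$. Its limit $M$ has source marginal $P^m$ and satisfies $\E_M[\tilde c]\le S$. The $m$ target marginals of each $M_k$ coincide, so those of $M$ all equal one distribution $Q$. Therefore
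\[
\E_Q[L]-\lambda W_{c_m}(P,Q)\ \ge\ \max L-\E_M[\tilde c]\ \ge\ \max L-S\ =\ \E_{P^m}\bigl[L^{\lambda c_m}\bigr],
\]
and this $Q$ attains the maximum. \qed

\end{document}
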